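# The Communication Cost of Dependence in One-Round Distributed Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer kernel regression with mixing samples keeps the optimal learning rate when the number of machines is small. We ask whether this restriction belongs to averaging or to every method with one communication round. We consider $m$ samples stored in $k$ consecutive blocks of length $n$. The inputs have $\beta$-mixing time $\tau$, and given the inputs the noise vector is centered with bounded covariance. We assume a source condition of order $r\in[1/2,1]$ and a spectral bound $i^{-1/s}$, $0<s<1$, in a known basis. Let $N\asymp m^{s/(2r+s)}$, and suppose that $k_*=m^{(2r+s-1)/(2r+s)}/\tau$ is at least $\log^2m$. We determine the worst-case average number of bits per machine needed for squared error $m^{-2r/(2r+s)}$. Up to logarithmic factors in the cost and the threshold, it is $N$ for $k<k_*$ and

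$$N\big(1+\min\{\tau^{2r}n^{1-2r},\,n^{s/(2r+s)}\}\big)$$

for $k>k_*$. The upper bound holds for every kernel satisfying the assumptions. The lower bound is proved for the linear kernel and covers all one-round protocols. Thus dependence that leaves the pooled rate unchanged can multiply the necessary communication by a power of $m$.

## 1. Introduction

Large data sets are often recorded in temporal order and stored in consecutive blocks. We study the estimation of $f^*$ in the model

$$y_t=f^*(x_t)+\varepsilon_t,\qquad t=1,\dots,m,$$

when each of $k$ machines holds one block and sends one message to a master machine. The standard method averages local kernel estimators.

With smoothness $r$ and capacity $s$, the minimax squared error for independent samples is of order $m^{-2r/(2r+s)}$ [2]. Averaging attains it when $k$ is not too large [3,4], in particular for $k\le m^a$ with $a<(2r+s-1)/(2r+s)$ [5]. Limits of averaging are studied in [6], and further rounds relax the restriction [7,8]. Sun and Lin [9] treated strongly mixing samples. The article [1], which is our starting point, considers robust losses under the restriction $k<m^{(2r+s-2)/(4r+2s)}$. From simulations it argues that this restriction reflects a real limitation of distributed learning under dependence.

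Such a limitation can only be established by a lower bound for all protocols. Lower bounds of this kind are known for independent samples, in parametric problems [10,11,12] and in nonparametric regression with a known design [13]. There, about one number per effective parameter and machine suffices for the pooled rate. Arjevani and Shamir [14] proved a one-round bound quadratic in the dimension, for adversarially chosen local objectives. None of these results addresses temporal dependence.

The aim of this paper is to find what dependence costs, under the assumptions in the abstract. For geometrically mixing inputs there is no limit on the number of machines. For slowly mixing inputs there is a barrier which no choice of loss or aggregation rule removes, and we compute its position and height up to logarithmic factors. We also show that a barrier occurs under the polynomial mixing condition $\beta_t\le t^{-j}$ whenever $j(2r-1)<1$.

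## 2. Main Results

### 2.1. Preliminaries and Problem Setup

The inputs form a strictly stationary sequence $(x_t)_{t\in\mathbb Z}$ in a separable metric space $\mathcal X$. Its marginal law is $\rho$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$.

**Definition 1.** The coefficient $\beta_t$ is the total variation distance between the joint law of $(x_i)_{i\le0}$ and $(x_i)_{i\ge t}$ and the product of their laws. The inputs have *mixing time* $\tau\in\mathbb N$ if $\beta_\tau\le m^{-2}$.

**Remark 1.** The strong and uniform mixing coefficients satisfy $\alpha_t\le\beta_t\le\phi_t$. Independent inputs have $\tau=1$. Geometrically $\beta$-mixing inputs, such as those simulated in [1], have $\tau=O(\log m)$. We allow $\tau$ to grow like a power of $m$.

Let $K$ be a Mercer kernel with $K(x,x)\le1$, and let $(e_i)$ be a known orthonormal basis of its reproducing kernel Hilbert space $\mathcal H_K$. The integral operator is $L_Kf=\int f(x)K_x\,d\rho(x)$. By the *linear kernel* we mean $K(x,x')=\langle x,x'\rangle$ on the unit ball of $\ell^2$, with the coordinate basis.

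**Definition 2.** Let $m=kn$, and let machine $l$ hold the samples with $(l-1)n<t\le ln$. In a *one-round protocol*, each machine computes a binary string $M_l$ from its samples and a public random seed. For each seed, its possible strings form a prefix-free set. The master computes $\hat f$ from the strings and the seed. Over a class of sampling laws, the *cost* is $\sup k^{-1}\sum_lE|M_l|$, where $|M_l|$ is the length, and the *risk* is $\sup E\|\hat f-f^*\|_\rho^2$.

### 2.2. Learning Rates

**Assumption 1.** For some $0<s<1$, we have $L_K\preceq\Lambda:=\operatorname{diag}(i^{-1/s})$ in the basis $(e_i)$.

This implies the usual bound $O(\lambda^{-s})$ on the effective dimension. It is stronger because it supplies public coordinates in which to write messages. After rescaling $K$, it holds if $\rho$ has a bounded density with respect to a known measure with Mercer eigenvalues $O(i^{-1/s})$. The law $\rho$ itself is unknown.

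**Assumption 2.** For some $1/2\le r\le1$, we have $f^*=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le1$.

**Assumption 3.** Given $x_1,\dots,x_m$, the vector $(\varepsilon_1,\dots,\varepsilon_m)$ has mean zero and covariance at most $I$.

Assumption 3 allows heavy tails with finite variance. It restricts the dependence of the noise more than the theorems of [1] do, but it covers the noise in the experiments there.

Let $\mathcal P_\tau$ be the class of laws with mixing time $\tau$ that satisfy Assumptions 1–3. Put

$$\lambda=m^{-\frac1{2r+s}},\qquad N=\lceil\lambda^{-s}\rceil,\qquad k_*=\frac{m\lambda}\tau,$$

$$\nu_*=\min\Big\{\frac\tau n,\ n^{-\frac1{2r+s}}\Big\},\qquad T_*=n\nu_*^{2r}=\min\big\{\tau^{2r}n^{1-2r},\ n^{\frac s{2r+s}}\big\}.$$

The pooled rate is $\lambda^{2r}\asymp N/m$. Throughout, $C$ and $c$ are positive constants depending only on $r,s$, and $m\ge m_0(r,s)$. Protocols may use $r,s,\tau$.

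**Theorem 1.** *Let $k_*\ge\log^2m$. For every kernel as above and every $k$, there is a one-round protocol with risk at most $C\lambda^{2r}$ over $\mathcal P_\tau$ and cost at most*

$$CN(1+T_*)\log^6m.$$

*If $k\le k_*/\log^2m$, cost $CN\log m$ suffices.*

The next theorem shows that these costs are necessary.

**Theorem 2.** *Let $K$ be the linear kernel, $k_*\ge1$, $Q\ge\log m$ and $B\ge1$. Suppose that either*

1. *$B\le Q^{-21}N$, or*
2. *$k\ge Q^{21}k_*$ and $B\le Q^{-21}N(1+T_*)$.*

*Then every one-round protocol with cost at most $B$ over $\mathcal P_\tau$ has risk at least $cQ\lambda^{2r}$. This remains true over the subclass with $\beta_\tau=0$ and i.i.d. Gaussian noise independent of the inputs.*

With $Q=\log m$, the two theorems match up to logarithmic factors, outside a polylogarithmic window around $k_*$. In terms of exponents they read as follows.

**Corollary 1.** *Let $K$ be the linear kernel, $x_0=\frac{2r+s-1}{2r+s}$, $k=m^{x+o(1)}$ and $\tau=m^{y+o(1)}$ with $0\le y<x_0$. The least $e$ for which cost $m^{e+o(1)}$ permits risk at most $\lambda^{2r}m^{o(1)}$ over $\mathcal P_\tau$ is*

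$$e=\frac s{2r+s}+\begin{cases}0,&x<x_0-y,\\[1mm] \Big[\min\Big\{2ry-(2r-1)(1-x),\ \dfrac{s(1-x)}{2r+s}\Big\}\Big]_+,&x>x_0-y.\end{cases}$$

**Remark 2.** If $y>\frac{2r-1}{2r+s}$, the exponent jumps at $x=x_0-y$, and the cost is multiplied by about $N/k_*$. For $r=1/2$ this happens for every $y>0$. Wherever $e>s/(2r+s)$, no method that sends local estimators in $Nm^{o(1)}$ bits attains the pooled rate, whatever the loss, the robustification parameter and the aggregation rule.

The barrier also appears for a fixed polynomial mixing rate.

**Theorem 3.** *Let $K$ be the linear kernel, let $j>0$ satisfy $j(2r-1)<1$, and put*

$$\gamma=\min\Big\{\frac{1-j(2r-1)}{2r+j+1},\ \frac s{2r+s}\Big\}.$$

*Let $Q\ge\log m$ and $Q^{14/\gamma}\le n\le m^{(1-s)/(2r+s)}$. Over the laws satisfying Assumptions 1–3 and $\beta_t\le t^{-j}$ for all $t\ge1$, every one-round protocol with cost at most $Q^{-14}Nn^\gamma$ has risk at least $cQ\lambda^{2r}$.*

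**Remark 3.** If $j>2/x_0$, Theorem 1 applies to this class with $\tau=\lceil m^{2/j}\rceil$ for large $m$, so longer messages do attain the pooled rate. We do not claim that $\gamma$ is sharp.

## 3. Proofs

A bar denotes an average over the machines. We write $\|v\|_M^2=v^TMv$ and $A+t=A+tI$. A quantity is *negligible* if it is $O(m^{-a})$ for every $a$.

### 3.1. Expression of the Estimators

Write $f^*=\sum_iw_ie_i$, and put

$$w=(w_i)_{i\le N},\quad\varphi=(e_i)_{i\le N},\quad\Sigma=E\varphi(x_1)\varphi(x_1)^T,\quad\delta_t=y_t-w^T\varphi(x_t).$$

**Lemma 1.** *We have $\sum_ii^{(2r-1)/s}w_i^2\le1$, $|f^*|\le1$, $\|f^*-w^T\varphi\|_\rho^2\le\lambda^{2r}$, and*

$$w^T(\Sigma+t)^{-1}w\le t^{2r-2}\qquad(t>0).\tag{1}$$

*If an $N\times m$ matrix $F$ depends only on the inputs and $\|F\|^2\le C/m$, then $E|F\delta|^2\le3C\lambda^{2r}$.*

**Proof.** Assumption 2 gives $f^*=L_K^{r-1/2}g$ with $\|g\|_K\le1$. By the Löwner–Heinz inequality, $f^*\otimes f^*\preceq L_K^{2r-1}\preceq\Lambda^{2r-1}$. This proves the first two claims. The third follows from $\sum_{i>N}i^{-1/s}w_i^2\le N^{-2r/s}$.

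Compressing $L_K^{2r-1}\preceq t^{2r-2}(L_K+t)$ to the first $N$ coordinates gives $ww^T\preceq t^{2r-2}(\Sigma+t)$, which is (1). Finally, Assumption 3 gives $E|F\delta|^2\le(C/m)(m\lambda^{2r}+N)$. □

Set

$$\mu=\max\Big\{\lambda,\frac{\tau\log^2m}n\Big\},\qquad\nu=\min\{\mu,n^{-1/(2r+s)}\},\qquad T=\lceil n\nu^{2r}\log m\rceil.$$

Since $\nu\ge\lambda$,

$$\frac{\nu^{2r}}{kT}\le\frac1m,\qquad\frac\nu{\lambda kT}\le\frac2{N\log m}.\tag{2}$$

To *sketch* matrices $A_l\succeq0$ means that machine $l$ sends $T$ independent vectors $v_{lt}\sim\mathcal N(0,A_l)$, and the master forms $\tilde A=(kT)^{-1}\sum_{l,t}v_{lt}v_{lt}^T$. Different sketches use independent randomness. Hessian sketching [15] and bias correction by refitting residuals [16] are known ideas. Algorithm A arranges them so that the sketching error is governed by the local bias and not by the local noise.

**Algorithm A** (used if $\nu=\mu$). Machine $l$ cuts its block into pieces of length $\tau$ and keeps every second piece. From these it forms two groups of $n_0=\tau\lfloor n/(4\tau)\rfloor\ge n/8$ samples each. Let $X_l,X_l'$ be their matrices with rows $\varphi(x_t)^T/\sqrt{n_0}$, and let $Y_l,Y_l'$ be their label vectors divided by $\sqrt{n_0}$. Put $S_l=X_l^TX_l$, $S_l'=X_l'^TX_l'$ and

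$$f_l=(S_l+\mu)^{-1}X_l^TY_l,\qquad R_l=\mu(S_l+\mu)^{-1},$$

$$h_l=R_lX_l'^T(Y_l'-X_l'f_l),\qquad W_l=R_lS_l'R_l.$$

If $\mu=\lambda$, the machines send only $f_l$, and $\hat w=\bar f$. Otherwise they send $f_l$ and $h_l$ and sketch $W_l$ and $R_l$. The master computes

$$w^\circ=(\tilde W+\lambda)^{-1}(\bar h+\lambda\bar f),\qquad\hat w=\bar f+\tilde Rw^\circ.$$

**Algorithm B** (used if $\nu<\mu$). Define $X_l,Y_l,S_l$ from the whole block, with $n$ in place of $n_0$. Let $\Gamma=\operatorname{diag}\big((i^{-1/s}+\nu)^{r-1/2}\big)_{i\le N}$. Split $S_l=S_l^\sharp+A_l$, where $\Gamma S_l^\sharp\Gamma$ is the spectral part of $\Gamma S_l\Gamma$ with eigenvalues above $\nu^{2r}$.

Machine $l$ sends $b_l=X_l^TY_l$, sends $S_l^\sharp$ as $\operatorname{rank}S_l^\sharp$ vectors whose outer products sum to it, and sketches $A_l$. The master computes

$$\hat w=(\bar S^\sharp+\tilde A+\lambda)^{-1}\bar b.$$

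In both algorithms, $\hat f$ is $\hat w^T\varphi$ clipped to $[-1,1]$.

### 3.2. Error Decomposition

Let $\delta_l=Y_l-X_lw$ and $\delta_l'=Y_l'-X_l'w$ denote the scaled blocks of $\delta$. For Algorithm A, put

$$\xi_l=(S_l+\mu)^{-1}X_l^T\delta_l,\qquad\eta_l=R_lX_l'^T(\delta_l'-X_l'\xi_l).$$

Then $f_l=w-R_lw+\xi_l$ and $h_l=W_lw+\eta_l$. Hence

$$(\tilde W+\lambda)(w^\circ-w)=(\bar W-\tilde W)w+\bar\eta+\lambda\bar\xi-\lambda\bar Rw,\tag{3}$$

$$\hat w-w=\bar\xi+\bar R(w^\circ-w)+(\tilde R-\bar R)w^\circ.\tag{4}$$

For Algorithm B,

$$(\bar S^\sharp+\tilde A+\lambda)(\hat w-w)=\frac1k\sum_lX_l^T\delta_l-\lambda w-(\tilde A-\bar A)w.\tag{5}$$

### 3.3. Estimates in Distributed Learning

In this subsection $k_*\ge\log^2m$.

**Lemma 2.** *The following hold on an event of probability at least $1-2/m$ that depends only on the inputs. For Algorithm A and all $l$,*

$$\Sigma+\mu\preceq2(S_l+\mu),\qquad S_l'+\mu\preceq2(\Sigma+\mu),\qquad\bar R(\Sigma+\lambda)\bar R\preceq2(\bar W+\lambda).\tag{6}$$

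*For Algorithm B, $\Sigma+\lambda\preceq8(\bar S+\lambda)$.*

**Proof.** We use two known facts.

- The joint law of at most $m$ pieces separated by gaps of length at least $\tau$ is within $m\beta_\tau\le1/m$ in total variation of the product of their laws [17].
- Let $Z_i\succeq0$ be independent $N\times N$ matrices with $\|Z_i\|\le at$ and $A=\sum EZ_i$. Then $\frac12(A+t)\preceq\sum Z_i+t\preceq2(A+t)$ with probability at least $1-2Ne^{-1/(8a)}$. This is the matrix Chernoff bound [18], with $tI$ split into small deterministic summands.

By the first fact, we may treat the kept pieces as independent. Each contributes a summand of norm at most $\tau/n_0\le8\mu/\log^2m$ to $S_l$ or $S_l'$. This proves the first two inequalities.

Given all the first groups, each remaining piece contributes to $\bar W$ a summand of norm at most $\tau/(kn_0)\le8\lambda/\log^2m$. The conditional mean of $\bar W$ is $k^{-1}\sum_lR_l\Sigma R_l\succeq\bar R\Sigma\bar R$. Since $\bar R^2\preceq I$, the third inequality follows.

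For Algorithm B, apply the same facts to every second piece of the whole sample. These pieces contain at least $m/4$ points. □

**Lemma 3.** *For fixed $A_l\succeq0$, $M\succeq0$ and $v$,*

$$E\|(\tilde A-\bar A)v\|_M^2\le\frac2{k^2T}\sum_l(v^TA_lv)\operatorname{tr}(MA_l).\tag{7}$$

*If $\|A_l\|\le4\nu$ for all $l$ and $S\succeq\bar A+\lambda$ is fixed, then $\tilde A-\bar A\succeq-S/2$ with probability at least $1-1/m$.*

**Proof.** For $g\sim\mathcal N(0,A)$, the covariance of $gg^Tv$ is $(v^TAv)A+Avv^TA\preceq2(v^TAv)A$. This gives (7).

For a unit vector $x$, the variable $x^TS^{-1/2}\tilde AS^{-1/2}x$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to at most $1$, and by (2) each is at most $8/(N\log m)$. By Bernstein's inequality, a deviation of $1/4$ has probability at most $2e^{-cN\log m}$. A union bound over a $1/4$-net of size $9^N$ finishes the proof. □

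**Proposition 1.** *With exact transmission of vectors, the algorithms have risk at most $C\lambda^{2r}$ over $\mathcal P_\tau$.*

**Proof.** Because of clipping, the exceptional events of Lemmas 2 and 3 contribute $O(1/m)$. Expectations below are restricted to their complements. By Lemma 1, it suffices to bound $E\|\hat w-w\|_\Sigma^2$.

*Algorithm A.* By (1), (6) and the identity $R_l(S_l+\mu)R_l=\mu R_l$,

$$w^TR_lw\le2\mu^{2r-1},\quad W_l\preceq4\mu R_l,\quad R_l\Sigma R_l\preceq2\mu R_l,\quad\operatorname{tr}(\Sigma R_l)\le2\mu N.\tag{8}$$

The linear map $\delta\mapsto(\Sigma+\mu)^{1/2}\bar\xi$ has squared norm at most $2/(kn_0)\le16/m$. So Lemma 1 gives $E\|\bar\xi\|_{\Sigma+\mu}^2\le C\lambda^{2r}$. Also $\|\bar Rw\|_\Sigma^2\le4\mu^{2r}$ by (8). This settles the case $\mu=\lambda$.

Otherwise let $S=\bar W+\lambda$. By Lemma 3, $\tilde W+\lambda\succeq S/2$. Thus $\|w^\circ-w\|_S$ is at most twice the $S^{-1}$-norm of the right side of (3). We bound its four terms.

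- By (7), (8) and (2), $E\|(\tilde W-\bar W)w\|_{S^{-1}}^2\le16\mu^{2r}N/(kT)\le16N/m$.
- By (6), $\|X_l'(S_l+\mu)^{-1}X_l^T\|\le2$. Hence $\delta\mapsto S^{-1/2}\bar\eta$ has squared norm at most $5/(kn_0)$, and Lemma 1 applies.
- We have $\|\lambda\bar\xi\|_{S^{-1}}^2\le\lambda|\bar\xi|^2\le\|\bar\xi\|_{\Sigma+\mu}^2$.
- By (6) and (1), $\|\lambda\bar Rw\|_{S^{-1}}^2\le2\lambda^2w^T(\Sigma+\lambda)^{-1}w\le2\lambda^{2r}$.

Therefore $E\|w^\circ-w\|_S^2\le C\lambda^{2r}$.

In (4), the middle term satisfies $\|\bar R(w^\circ-w)\|_\Sigma^2\le2\|w^\circ-w\|_S^2$ by (6). Moreover,

$$w^{\circ T}R_lw^\circ\le4\mu^{2r-1}+2\lambda^{-1}\|w^\circ-w\|_S^2.$$

Given the data, $\tilde R$ is independent of $w^\circ$. So (7), (8) and (2) give

$$E\|(\tilde R-\bar R)w^\circ\|_\Sigma^2\le\frac{4\mu N}{kT}\big(4\mu^{2r-1}+C\lambda^{2r-1}\big)\le C\lambda^{2r}.$$

*Algorithm B.* Here $0\preceq A_l\preceq\nu^{2r}\Gamma^{-2}\preceq\nu I$, and $w^TA_lw\le\nu^{2r}$ by Lemma 1. Apply Lemma 3 with $S=\bar S+\lambda$. The three terms in (5) have expected squared $S^{-1}$-norms at most $3\lambda^{2r}$, $8\lambda^{2r}$ and $2N/m$, by Lemma 1, (1) and (7), respectively. Since $\Sigma\preceq8S$, the proof is complete. □

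### 3.4. Estimates for Arbitrary Protocols

We control messages through conditional expectations of a score, following [12]. Repeated inputs were used for lower bounds with Markov data in [19]. As in [14], the sender does not know which matrix–vector product the receiver needs. Here that vector is correlated with the sender's data, and the next lemma shows that it nevertheless stays hidden. The auxiliary notation of Sections 3.1–3.3 is no longer in force.

**Lemma 4.** *Let $\zeta\sim\mathcal N(\zeta^0,\Gamma)$ with $\Gamma\preceq VI$. Let $u$ be uniform on the sphere of radius $\varrho$ in $\mathbb R^D$, $D\ge3$, and let $G'$ be a standard Gaussian matrix, all three independent. Put $\Theta=\zeta u^T+G'$. If $V\varrho^2\|\Theta\|^2\le D/2$, then for every matrix $H$,*

$$E\big[|H^T\zeta|^2\mid\Theta\big]\le6V\|H\|_F^2+4\|H\|^2|\zeta^0|^2.$$

**Proof.** Given $(\zeta,\Theta)$, the density of $u$ is proportional to $e^{\langle h,u\rangle}$ with $h=\Theta^T\zeta$. The cosine $x$ of the angle between $u$ and $h$ has density proportional to $(1-x^2)^{(D-3)/2}e^{\varrho|h|x}$. Integrating the derivative of $x(1-x^2)^{(D-1)/2}e^{\varrho|h|x}$ gives

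$$D\,Ex^2=1+\varrho|h|\,E[x(1-x^2)]\le1+\varrho|h|(Ex^2)^{1/2}.$$

Thus $Ex^2\le2/D+\varrho^2|h|^2/D^2$. By rotational symmetry about $h$,

$$E[uu^T\mid\zeta,\Theta]\preceq\frac{2\varrho^2}DI+\frac{\varrho^4}{D^2}\Theta^T\zeta\zeta^T\Theta.\tag{9}$$

Given $(u,\Theta)$, the vector $\zeta$ is Gaussian with covariance $\Gamma'=\Gamma(I+\varrho^2\Gamma)^{-1}\preceq VI$. Its mean is $\zeta^1+\Gamma'\Theta u$, where $\zeta^1=(I+\varrho^2\Gamma)^{-1}\zeta^0$. Hence $Z=E[\zeta\zeta^T\mid\Theta]$ satisfies

$$Z\preceq VI+2\zeta^1\zeta^{1T}+2\Gamma'\Theta\,E[uu^T\mid\Theta]\,\Theta^T\Gamma'\preceq3VI+2\zeta^1\zeta^{1T}+AZA^T.$$

The second step uses (9), with $A=\sqrt2\varrho^2D^{-1}\Gamma'\Theta\Theta^T$ and $\|A\|^2\le1/2$. Iterating gives $Z\preceq6VI+\Xi$, where $\Xi\succeq0$ and $\operatorname{tr}\Xi\le4|\zeta^0|^2$. Take the trace against $HH^T$. □

**Proposition 2.** *Let $K$ be the linear kernel, $Q\ge\log m$ and $Q^7\lambda\le\nu_0\le1$. Put $\lambda'=Q\lambda$, $\nu=\nu_0/Q^4$ and $T_0=n\nu_0^{2r}$. Suppose that $T_0\ge Q^{14}$ and that an integer $d$ satisfies*

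$$\max\{T_0,\ \lambda'^{\,1-s}/\nu\}\le2d\le2\nu^{-s}.\tag{10}$$

*There is a class of laws satisfying Assumptions 1–3, with i.i.d. Gaussian noise independent of the inputs and with $\beta_t\le4\nu d\,\mathbf 1\{t<n\nu_0\}$, over which every protocol of cost at most $B=NT_0/Q^{14}$ has risk at least $cQ\lambda^{2r}$.*

**Proof.** *Step 1: construction.* With small constants $c_0,c_1\le1$ chosen below, put

$$D=\lfloor\lambda'^{-s}\rfloor,\qquad\tau_0=\lfloor n\nu_0/2\rfloor,\qquad\varrho=(\lambda'/\nu)^r,\qquad\omega^2=\frac{\lambda'}{\nu d},$$

$$b^2=\frac{c_1\nu^{2r-1}}d,\qquad\theta=b\sqrt{\tau_0},\qquad\kappa=\frac1{2+\theta^2\varrho^2}.$$

The hypotheses give

$$\varrho\le Q^{-1},\quad\theta\le1,\quad\omega^2D\le2,\quad Q^{14}/2\le d\le D\le N,\quad D\ge\max\{N/(4Q),m^c\}.$$

Mark each integer time independently with probability $p=\nu d/\tau_0$. A marked time with no mark among its $\tau_0-1$ predecessors starts a *run* of length $\tau_0$. Runs are disjoint. A given time lies in a run with probability between $\nu d/e$ and $\nu d$.

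The parameters are $a\in\mathbb R^d$ and $u\in\mathbb R^D$ with $|u|=\varrho$. For each run, draw independently a uniform *cell* $J\in\{1,\dots,d\}$, a variable $\chi\sim\mathcal N(0,1)$ and vectors $g,g'\sim\mathcal N(0,I_D)$. Put

$$\zeta=\theta\chi-a_J,\qquad z=\zeta u+g'+g,\qquad z^\circ=z\mathbf 1\{|z|^2\le4D\}.$$

Throughout the run, the input is $x=c_0(\mathbf e_J,\omega z^\circ)\in\mathbb R^{d+D}\subset\ell^2$, where $\mathbf e_J$ is a coordinate vector. Outside runs, $x=0$. Define

$$F(J,z)=b(1+\kappa\varrho^2)a_J+b\kappa\langle u,z\rangle.$$

The target $f_u$ is the linear function of $x$ that equals $F(J,z^\circ)$ on runs. The noise is i.i.d. $\mathcal N(0,2\kappa)$. The class consists of these laws with $|a|^2\le2d$.

*Step 2: the assumptions hold.* The inputs are stationary and $|x|\le3c_0$. Each $x_t$ depends on variables attached to the last $2\tau_0-1$ times, so $\beta_t=0$ for $t\ge n\nu_0$. Now resample the variables attached to times $\le0$. The future changes only if one of the two versions has a mark in the last $2\tau_0$ of these times. Hence $\beta_t\le4\tau_0p=4\nu d$.

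For $\alpha\in\mathbb R^d$ and $v\in\mathbb R^D$,

$$E(\alpha_J+\langle v,z\rangle)^2=\frac{|\alpha-\langle u,v\rangle a|^2}d+2|v|^2+\theta^2\langle u,v\rangle^2\asymp\frac{|\alpha|^2}d+|v|^2.$$

Since $P(z^\circ\ne z)\le e^{-cD}$, truncation changes this negligibly. Thus, with absolute constants in the matrix order,

$$L_K\asymp c_0^2\operatorname{diag}(\nu I_d,\lambda'I_D).$$

As $\nu\le d^{-1/s}$, $\lambda'\le D^{-1/s}$ and $d\le D$, Assumption 1 holds for small $c_0$. By Löwner–Heinz,

$$\|L_K^{1/2-r}f_u\|_K^2\le Cc_0^{-4r}\big(\nu^{1-2r}b^2d+\lambda'^{\,1-2r}b^2\varrho^2\omega^{-2}\big)=2Cc_0^{-4r}c_1.$$

So Assumption 2 holds for small $c_1$. Assumption 3 holds because $2\kappa\le1$.

*Step 3: a Gaussian experiment.* Draw $a\sim\mathcal N(0,I_d)$, and independently draw $u$ uniformly on its sphere. Generate the labels in runs from $F(J,z)$ instead of $F(J,z^\circ)$. Let $\mathcal E$ be the event that $|a|^2\le2d$ and no run meeting $\{1,\dots,m\}$ is truncated. Its complement has negligible probability, and on $\mathcal E$ the data agree with those of Step 1.

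Put $Y=\chi+\theta a_J$. By Gaussian conditioning, the law of $Y$ given $(a,u,J,z)$ is $\mathcal N(\sqrt{\tau_0}F(J,z),2\kappa)$. We may therefore generate the mean label of each run as $Y/\sqrt{\tau_0}$. We call the deviations from these means, together with the labels outside runs, *residual labels*. Given the marks, they are independent of everything else.

Index by $i$ the runs that meet $\{1,\dots,m\}$. At most $k+1$ of them are not contained in one block, and we call these *boundary runs*. Let $\mathcal C$ be the $\sigma$-field generated by the seed, the marks, the residual labels, $a$ and all $(J_i,\chi_i,g_i')$. It is independent of $u$. Let $\mathcal F$ be generated by $\mathcal C$, the messages and the $z_i$ of the boundary runs.

Given $\mathcal C$ and all $z_i$, the log-likelihood of $u$ has gradient $U=\sum_i\zeta_ig_i$. For a smooth function $\psi$ on the sphere, integration by parts gives $\int\nabla_{\rm tan}\psi=(D-1)\varrho^{-2}\int u\psi$. Apply this to the posterior density and then condition on $\mathcal F$:

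$$E[u\mid\mathcal F]=\frac{\varrho^2}{D-1}E\big[(I-\varrho^{-2}uu^T)U\mid\mathcal F\big].$$

Consequently,

$$E\big|E[u\mid\mathcal F]\big|^2\le\frac{\varrho^4\,\mathcal I}{(D-1)^2},\qquad\mathcal I:=E\big|E[U\mid\mathcal F,u]\big|^2.\tag{11}$$

*Step 4: the bit budget.* Let $\mathcal D$ be generated by $\mathcal C$, $u$ and the $g_i$ of the boundary runs. Let $I_l$ be the set of runs meeting block $l$, and put $\zeta^{(l)}=(\zeta_i)_{i\in I_l}$. Let $G_l$ have rows $g_i^T$, $i\in I_l$, with the boundary rows replaced by zero. Put $H_l=E[G_l\mid\mathcal D,M_l]$.

Given $\mathcal D$, the pairs $(G_l,M_l)$ are independent. Hence $H_l=E[G_l\mid\mathcal F,u]$, and given $\mathcal D$ these matrices are independent and centered. Since $E\zeta_i^2\le2$,

$$\mathcal I\le2D(k+1)+\sum_lE|H_l^T\zeta^{(l)}|^2.\tag{12}$$

Let $P_l$ be the conditional probability, given $\mathcal D$, of the message actually sent. By Jensen's inequality applied to the moment generating function, a set of standard Gaussian measure $P$ has a barycenter of squared norm at most $2\log(1/P)$. Therefore

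$$\|H_l\|_F^2\le2\log(1/P_l)\le2|M_l|+2\cdot2^{-|M_l|}/P_l.$$

By Kraft's inequality, $E[2^{-|M_l|}/P_l]\le1$. We use the cost bound on $\mathcal E$ and Cauchy–Schwarz on $\mathcal E^c$, and obtain

$$\sum_lE\|H_l\|_F^2\le Ck(B+1).\tag{13}$$

*Step 5: the machine cannot align $H_l$ with $\zeta^{(l)}$.* Fix $l$, and let $\Theta$ have rows $(\zeta_iu+g_i')^T$, $i\in I_l$. Let $\mathcal G$ be generated by the seed, the marks, the cells, the residual labels, $\Theta$ and $(Y_i,g_i)_{i\in I_l}$.

The message $M_l$ is a function of $G_l$ and the other variables in this list. The matrix $H_l$ is the Gaussian barycenter of the set of values of $G_l$ that produce this message. Hence $H_l$ is $\mathcal G$-measurable.

Given the marks, the cells and $(Y_i)_{i\in I_l}$, the vector $\zeta^{(l)}$ is independent of $u$ and Gaussian, say $\mathcal N(\zeta^0,\Gamma)$. The seed, the residual labels and the $g_i$ are conditionally independent of $(\zeta^{(l)},u,\Theta)$. So Lemma 4 applies conditionally on $\mathcal G$.

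Given the marks and cells, $(Y_i)$ has covariance at least $I$, and

$$\operatorname{Cov}(\zeta_i,Y_{i'})=-\theta\,\mathbf 1\{i\ne i',\ J_i=J_{i'}\}.$$

The construction was chosen to make the diagonal entries vanish. The count $|I_l|$ is at most a binomial variable of mean $q=2np\le8d/Q^4$. So the expected number of ordered pairs of runs sharing a cell is at most $q^2/d$, and

$$E|\zeta^0|^2\le\theta^2q^2/d.\tag{14}$$

Put $V=2\log m$. Outside an event of negligible probability, $|I_l|\le D$, and no cell occurs more than $\log m$ times in $I_l$. For the latter claim, some cell occurs $L$ times with probability at most $d(q/d)^L/L!$.

In that case the covariance of $\zeta^{(l)}$ given the marks and cells is at most $VI$, and so is $\Gamma$. Outside a further negligible event, Gaussian norm bounds give $\|\Theta\|\le C(\varrho\sqrt{VD}+\sqrt D)$. Since $V\varrho^2\le2/Q$, the condition of Lemma 4 holds. The exceptional events contribute negligibly, by Cauchy–Schwarz.

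Finally, $\zeta^0$ is $\mathcal D$-measurable, and $E[\|H_l\|^2\mid\mathcal D]\le E[\|G_l\|^2\mid\mathcal D]\le CD$ when $|I_l|\le D$. Lemma 4 and (12)–(14) now yield

$$\mathcal I\le Ck\big(Q(B+D)+D\theta^2q^2/d\big).$$

Our parameters satisfy

$$k\varrho^2\le\frac{Q^{10}N}{T_0},\qquad B+D\le\frac{2NT_0}{Q^{14}},\qquad k\varrho^2\theta^2q=2c_1m\lambda'^{\,2r}\le2Q^2N.$$

Together with $D\ge N/(4Q)$ and $q/d\le8/Q^4$, these give $\varrho^2\mathcal I/D^2\le C/Q$. By (11), $E|E[u\mid\mathcal F]|^2\le\varrho^2/2$ for large $m$.

*Step 6: the risk.* Let $u'$ be a conditionally independent copy of $u$ given $\mathcal F$. Then $E|u-u'|^2\ge\varrho^2$. Write $\rho_u$ for the input marginal, and suppose $|a|^2\le2d$.

Under either $u$ or $u'$, the law of $(J,z)$ is within $C\varrho$ in total variation of the uniform law times $\mathcal N(0,2I_D)$. Under this reference law, the event

$$\{|\langle u-u',z\rangle|\ge|u-u'|,\ |z|^2\le4D\}$$

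has probability at least $0.4$. Hence

$$\int(f_u-f_{u'})^2\,d(\rho_u\wedge\rho_{u'})\ge c\,\nu d\,b^2|u-u'|^2=cc_1\nu^{2r}|u-u'|^2.$$

The left side is at most $2\|\hat f-f_u\|_{\rho_u}^2+2\|\hat f-f_{u'}\|_{\rho_{u'}}^2$. These two terms have equal expectations on $\{|a|^2\le2d\}$, because $a$ and $\hat f$ are $\mathcal F$-measurable. We may clip $\hat f$ to $[-1,1]$, so $\mathcal E^c$ contributes negligibly. The risk is therefore at least $c\nu^{2r}\varrho^2=c\lambda'^{\,2r}\ge cQ\lambda^{2r}$. □

The remaining bound is of a known type [10,12,13]. We include a proof for our class.

**Proposition 3.** *Let $K$ be the linear kernel, $Q\ge\log m$ and $1\le B\le2N/Q^7$. Over the laws satisfying Assumptions 1–3 with independent inputs and independent i.i.d. Gaussian noise, cost at most $B$ forces risk at least $cQ\lambda^{2r}$.*

**Proof.** Keep $\lambda'$ and $D$ as above. Since $Q^7\le2N$, we again have $D\ge\max\{N/(4Q),m^c\}$. Make every time a run of length one, delete the cell coordinates, and set

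$$a=0,\qquad b=\theta=1,\qquad\omega^2=\lambda',\qquad\varrho^2=c_1\lambda'^{\,2r}.$$

Step 2 gives $L_K\asymp c_0^2\lambda'I_D$ and $\|L_K^{1/2-r}f_u\|_K^2\le Cc_0^{-4r}c_1$. Steps 3 and 4 apply with no boundary runs.

Outside a negligible event, $|\zeta^{(l)}|^2\le nQ^2$. So (13) gives $\mathcal I\le CmQ^2B$, and $\varrho^2\mathcal I/D^2\le CQ^6B/N\le C/Q$. Step 6, with $\nu d\,b^2$ replaced by $1$, gives risk at least $c\varrho^2$. □

### 3.5. Proofs of the Main Results

**Proof of Theorem 1.** We return to the notation of Section 3.1 and count the transmitted vectors. If $k\le k_*/\log^2m$, then $\mu=\lambda$ and each machine sends one vector. Otherwise $\nu\le\nu_*\log^2m$, so $T\le1+T_*\log^5m$. Algorithm A sends $2T+2$ vectors.

For Algorithm B, let $d_0=\lceil\nu^{-s}\rceil$. Eigenvalue interlacing and Assumption 1 give

$$E\operatorname{rank}S_l^\sharp\le d_0+\nu^{-2r}\sum_{i>d_0}(2\nu)^{2r-1}i^{-1/s}\le C\nu^{-s}=Cn\nu^{2r}\le CT.$$

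It remains to round. Every transmitted vector has second moment at most $Cm$, and there are at most $Cm^2\log m$ vectors. So all have norm at most $m^3$ with probability $1-O(1/m)$. Any larger vector is replaced by zero.

The master uses sums, products and one inversion of a matrix that is at least $\lambda I$, also after rounding. On this range its output is therefore Lipschitz in the vectors, with constant $m^C$. Rounding each entry to $C\log m$ bits changes $\hat w$ by at most $1/m$. A header giving the number of vectors makes the code prefix-free. Proposition 1 completes the proof. □

**Proof of Theorem 2.** Proposition 3 covers case 1, and also case 2 when $T_*<Q^{14}$. Otherwise apply Proposition 2 with $\nu_0=\nu_*$ and $d=\lfloor\nu^{-s}\rfloor$, where $\nu=\nu_*/Q^4$. We have

$$\nu_*/\lambda=\min\{k/k_*,\,k^{1/(2r+s)}\}\ge Q^7.$$

Also $2d\ge\nu^{-s}\ge n^{s/(2r+s)}\ge T_*$ and $2\nu d\ge\nu^{1-s}\ge\lambda'^{\,1-s}$, so (10) holds. Finally, $B\le NT_*/Q^{14}$, and $\beta_\tau=0$ because $n\nu_*\le\tau$. □

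**Proof of Corollary 1.** Theorem 1 gives the upper bound. For the lower bound, use Theorem 2 with $Q=m^\epsilon$ and $\epsilon>0$ sufficiently small. □

**Proof of Theorem 3.** In Proposition 2, take

$$\nu_0=\min\big\{n^{-\frac{j+1}{2r+j+1}},\ n^{-\frac1{2r+s}}\big\},\qquad d=\lfloor T_0\rfloor.$$

Then $T_0=n^\gamma\ge Q^{14}$ and $d\le n^{s/(2r+s)}\le\nu^{-s}$. Moreover $\nu_0\ge T_0/n\ge Q^{14}\lambda^{1-s}$, which gives $\nu_0\ge Q^7\lambda$ and (10). For every $t\ge1$,

$$t^j\beta_t\le4(n\nu_0)^j\nu d\le4Q^{-4}n^{j+1}\nu_0^{2r+j+1}\le1.$$

So the laws of Proposition 2 belong to the stated class. □

## 4. Examples

We evaluate the bounds in two settings. No simulations are reported.

### 4.1. Geometric Mixing

Take $r=1$ and $s=1/2$, the indices of the experiments in [1], and let $\tau=O(\log m)$. The restriction in [1] is $k<m^{1/10}$. Under Assumptions 1–3, averaging the local estimators of Algorithm A attains the pooled rate for $k$ up to order $m^{3/5}/\log^3m$. The corrected estimator attains it for every $k$, with $m^{1/5}$ bits per machine up to logarithmic factors.

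### 4.2. Slow Mixing

Take the linear kernel, $r=s=1/2$ and $\tau\asymp m^{1/4}$. The pooled rate is $m^{-2/3}$, as for independent inputs. With $k=m^x$, the necessary and sufficient costs are as follows, up to factors $m^{o(1)}$.

| Number of machines | Independent inputs | Mixing time $m^{1/4}$ |
|---|---|---|
| $0\le x<1/12$ | $m^{1/3}$ | $m^{1/3}$ |
| $1/12<x\le1/4$ | $m^{1/3}$ | $m^{7/12}$ |
| $1/4\le x\le1$ | $m^{1/3}$ | $m^{(2-x)/3}$ |

## 5. Conclusions

Under Assumptions 1–3 and $k_*\ge\log^2m$, we have determined, up to logarithmic factors, the worst-case communication needed for the pooled rate when one round is allowed and each machine holds a consecutive block. Below $k_*$ machines, one local estimator per machine suffices. Above it, the equivalent of $1+T_*$ estimators is necessary and sufficient. This extra cost comes from dependence, since $T_*\le1$ for independent inputs.

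The sharp cost for a fixed polynomial mixing rate remains open. So do upper bounds under $\alpha$-mixing alone, without a known basis, or when the noise influences later inputs.
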